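# Truncated Geometric Means and the Hazard Rate Order for Parallel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare parallel systems whose independent components follow an exponentiated scale model with a positive, continuously differentiable baseline density. For two arbitrarily heterogeneous systems, we introduce a criterion that compares their total exponents and the truncated geometric means of their scale parameters. We determine exactly the baselines for which this criterion implies the hazard rate order for all positive exponents. They include all generalized gamma distributions. Conversely, the criterion is necessary if the hazard rate order is to hold for every generalized gamma baseline.

For each total exponent, we also determine exactly the baselines for which every heterogeneous system dominates, in the hazard rate order, the homogeneous system at its weighted geometric mean. The equivalences between the hazard rate and usual stochastic orders due to Masoumifard (2019) follow without two of the three analytic assumptions of that paper and for all positive exponents. For exponents at least one, a separate argument extends them to all power-generalized Weibull baselines.

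## 1. Introduction

A parallel system works as long as one of its components does. If the component lifetimes are $X_1,\dots,X_n$, the system lifetime is the largest order statistic $X_{n:n}$. For independent components its distribution function is a product, but its hazard rate does not split into contributions of single components. Hazard rate comparisons of such systems have therefore concentrated on cases where one system is homogeneous or each has only two types of components.

### 1.1. Scale model

Let $F$ be a distribution function on $(0,\infty)$ with density $f$, survival function $\bar F$ and reversed hazard rate $\tilde r=f/F$. Independent lifetimes follow the scale model with baseline $F$ if $X_i\sim F(\lambda_ix)$ for some $\lambda_i>0$. Throughout, $f$ is positive and continuously differentiable on $(0,\infty)$. Our main examples are the power-generalized Weibull and generalized gamma baselines,
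$$PGW(p,q):\ \bar F(x)=e^{1-(1+x^p)^{1/q}},\qquad GG(\sigma,\tau):\ f(x)=\frac{\sigma\,x^{\tau-1}e^{-x^\sigma}}{\Gamma(\tau/\sigma)},$$
where all parameters are positive.

### 1.2. Exponentiated scale model

In the exponentiated scale model each component also has a positive exponent. We consider two systems with independent components,
$$X_i\sim F(\lambda_ix)^{\alpha_i}\quad(1\le i\le n),\qquad Y_j\sim F(\mu_jx)^{\beta_j}\quad(1\le j\le m).$$
Put $A=\sum\alpha_i$, $B=\sum\beta_j$, $\lambda_{wg}=\prod\lambda_i^{\alpha_i/A}$ and $\mu_{wg}=\prod\mu_j^{\beta_j/B}$.

The words "increasing" and "decreasing" are meant in the weak sense. We write $X\ge_{st}Y$ if $\bar F_X\ge\bar F_Y$. We write $X\ge_{hr}Y$ if $\bar F_X/\bar F_Y$ is increasing, or equivalently if the hazard rates satisfy $r_X\le r_Y$. The second order implies the first; see Shaked and Shanthikumar (2007). A positive vector is $p$-larger than another of the same length if, for every $k$, the product of its $k$ smallest entries is at most the corresponding product for the other.

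For $m=n$, $\beta_i=\alpha_i\ge1$ and $\mu_1=\dots=\mu_n=\lambda$, Masoumifard (2019) showed that
$$\lambda\ge\lambda_{wg}\iff X_{n:n}\ge_{hr}Y_{n:n}\iff X_{n:n}\ge_{st}Y_{n:n}.\tag{1.1}$$
That paper assumes $f(x)=x^\nu h(x)$, with $h$ slowly varying at $0$, together with three conditions:

- (a) $x\tilde r(x)$ is decreasing;
- (b) $x\{\tilde r(x)-h'(x)/h(x)\}$ is increasing;
- (c) $\bar F(x)\le-x^\nu h^2(x)/h'(x)$.

It verifies them for $PGW(p,q)$ with $q\le1$ and for $GG(\sigma,\tau)$ with $\tau\le\sigma$. It also proves an analogue for multiple-outlier models, and shows that the $p$-larger order does not suffice for two general heterogeneous systems.

We improve these results in three ways.

1. Theorem 2.1 compares two systems with any numbers of components, scale parameters and positive exponents. Its condition on the baseline is strictly weaker than (b). Its conditions on the baseline and on the parameters are each the weakest possible given the other.
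2. Theorem 3.1 gives a necessary and sufficient condition on $F$ for $\lambda\ge\lambda_{wg}$ to imply the hazard rate order for all positive exponents with a prescribed sum.
3. For exponents at least one, we prove (1.1) and its multiple-outlier analogue under a second set of assumptions. These cover every $PGW$ baseline, including some that violate (b).

## 2. Preliminaries and general results

It is convenient to use a logarithmic time scale. Define
$$u(t)=-\log F(e^t),\qquad v(t)=-u'(t)=e^t\tilde r(e^t),$$
$$D(t,s)=u(t)-u(s)-u'(s)(t-s).$$
We shall refer to the following conditions on the baseline.

- **(T)** For each $d>0$, the ratio $D(s,s+d)/u(s)$ is increasing in $s$.
- **(L)** $v$ is log-concave, that is, $x\tilde r'(x)/\tilde r(x)$ is decreasing.
- **(W)** $xf'(x)/f(x)$ is decreasing and $xf(x)/\{1-F^2(x)\}$ is increasing.
- **(S)** $x\tilde r(x)$ is slowly varying at $0$, that is, $v(t+y)/v(t)\to1$ as $t\to-\infty$ for each $y$.

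**Remark 2.1.** If $f(x)=x^\nu h(x)$ and $x=e^t$, then
$$-v'(t)/v(t)=x\{\tilde r(x)-h'(x)/h(x)\}-1-\nu .$$
So (b) is the same as (L), a condition also used by Kochar and Torrado (2015). If $h$ is slowly varying at $0$, then $f(cx)/f(x)\to c^\nu$ as $x\to0$. L'Hôpital's rule gives $F(cx)/F(x)\to c^{\nu+1}$, and (S) follows.

**Lemma 2.1.** *Condition (L) implies (T). There is a baseline that satisfies (T) and (S) but not (L).*

We turn to the parameters. For $z\ge\lambda_{\min}$, define the truncated geometric mean
$$\lambda_{wg}(z)=\exp\left(\frac{\sum_{\lambda_i\le z}\alpha_i\log\lambda_i}{\sum_{\lambda_i\le z}\alpha_i}\right),$$
and define $\mu_{wg}(z)$ in the same way with the weights $\beta_j$. We write $(\boldsymbol\alpha,\boldsymbol\lambda)\succeq(\boldsymbol\beta,\boldsymbol\mu)$ if
$$A\ge B,\qquad\lambda_{\min}\le\mu_{\min},\qquad\lambda_{wg}(z)\le\mu_{wg}(z)\ \text{ for all }z\ge\mu_{\min}.\tag{2.1}$$
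Both truncated means are increasing step functions. It is therefore enough to test $z=\mu_{\min}$ and those $z=\lambda_i$ that exceed $\mu_{\min}$.

Set $a_i=\log\lambda_i$, $b_j=\log\mu_j$ and
$$P(y)=\sum_i\alpha_i(y-a_i)_+,\qquad Q(y)=\sum_j\beta_j(y-b_j)_+ .$$

**Lemma 2.2.** *Relation (2.1) holds if and only if $Q\le P$ on $\mathbb R$ and $Q/P$ is increasing on $(a_{\min},\infty)$.*

Our main result is the following.

**Theorem 2.1.**

1. *If $F$ satisfies (T) and $(\boldsymbol\alpha,\boldsymbol\lambda)\succeq(\boldsymbol\beta,\boldsymbol\mu)$, then $X_{n:n}\ge_{hr}Y_{m:m}$.*
2. *Fix $F$. If $X_{2:2}\ge_{hr}Y_{2:2}$ for all two-component systems with positive parameters satisfying (2.1), then $F$ satisfies (T).*
3. *Fix the exponents and scale parameters. If $X_{n:n}\ge_{hr}Y_{m:m}$ for every baseline $GG(\sigma,\tau)$ with $\tau\le\sigma$, then (2.1) holds.*

The comparison of truncated means in (2.1) is the mean inactivity time order between the weighted distributions of the $a_i$ and of the $b_j$. Lemma 2.2 is its usual integral description. For this order and its preservation under convolution, see Kayid and Ahmad (2004) and Ahmad, Kayid and Pellerey (2005). Part 1 was suggested by the known fact that the dual mean residual life order survives convolution with an increasing failure rate distribution (Shaked and Shanthikumar, 2007, Section 2.A). That fact corresponds to (L). Under the weaker condition (T) we give a direct proof.

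The next theorem extends (1.1) to two heterogeneous systems. It uses the condition
$$\mu_i\le\max(\lambda_i,\mu_{\min}),\qquad i=1,\dots,n,\tag{2.2}$$
which holds automatically when the $\mu_i$ are equal.

**Theorem 2.2.** *Let $m=n\ge2$ and $\beta_i=\alpha_i$ for all $i$. Assume (S) and one of the following:*

- *(I) (T) and (2.2) hold;*
- *(II) (T) holds, $\lambda_{\min}\le\mu_{\min}\le\mu_{\max}\le\lambda_{\max}$, and $\lambda_{wg}(z)\le\mu_{wg}(z)$ for $\mu_{\min}\le z<\lambda_{\max}$;*
- *(III) (W) and (2.2) hold, and $\alpha_i\ge1$ for all $i$.*

*Then*
$$\mu_{wg}\ge\lambda_{wg}\iff X_{n:n}\ge_{hr}Y_{n:n}\iff X_{n:n}\ge_{st}Y_{n:n}.$$

By Remark 2.1 and Lemma 2.1, case (I) shows that (a), (c) and the restriction $\alpha_i\ge1$ can all be deleted from the hypotheses of (1.1). Condition (S) cannot simply be omitted. The baseline $F(x)=e^{-1/x}$ satisfies (L), but its threshold for the usual stochastic order is the weighted harmonic mean.

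## 3. Comparison of heterogeneous and homogeneous samples

In this section $m=n$ and $Y_i\sim F(\lambda x)^{\alpha_i}$. Besides (1.1), the following cases of $X_{n:n}\ge_{hr}Y_{n:n}$ are known.

- For exponential components, Dykstra, Kochar and Rojo (1997) proved it at the arithmetic mean, and Khaledi and Kochar (2000) at the geometric mean. Yu (2021) found the exact threshold for every order statistic.
- For gamma components with shape at most one, Balakrishnan and Zhao (2013) proved it at the geometric mean.
- For generalized exponential components with average exponent at least one, Balakrishnan, Haidari and Masoumifard (2015) proved it at the weighted geometric mean.

We now identify all baselines that admit this comparison for a given total exponent.

**Theorem 3.1.** *Fix $A>0$. The following are equivalent.*

1. *For all $n$, all positive exponents with sum $A$ and all scale parameters, $\lambda\ge\lambda_{wg}$ implies $X_{n:n}\ge_{hr}Y_{n:n}$.*
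2. *Statement 1 holds for $n=2$ and $\lambda=\lambda_{wg}$.*
3. *For each real $d$, the ratio $D(s+d,s)/(e^{Au(s)}-1)$ is increasing in $s$.*

*If these statements and (S) hold, then (1.1) holds for all positive exponents with sum $A$.*

### 3.1. Power-generalized Weibull distribution

**Lemma 3.1.** *Every $PGW(p,q)$ baseline satisfies (W) and (S). It satisfies (L) if $q\le\sqrt6$.*

**Theorem 3.2.** *Let the baseline be $PGW(p,q)$ and let $n\ge2$.*

1. *If all $\alpha_i\ge1$, then (1.1) holds for all $p,q>0$.*
2. *If $q\le\sqrt6$, then (1.1) holds for all positive exponents.*
3. *If some $\alpha_i<1$, then for $p=1$ and every sufficiently large $q$ there are scale parameters with $\lambda=\lambda_{wg}$ for which $X_{n:n}\ge_{hr}Y_{n:n}$ fails.*

Part 1 removes the restriction $q\le1$ from Theorem 3.1 of Masoumifard (2019), and part 3 shows that its bound on the exponents is sharp. Together with Theorem 2.2(I), part 3 also shows that (T) and (L) fail for large $q$. So case (III) of Theorem 2.2 is not contained in case (I). We do not claim that $\sqrt6$ is optimal.

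### 3.2. Exponentiated generalized gamma distribution

**Lemma 3.2.** *Every $GG(\sigma,\tau)$ baseline satisfies (L) and (S).*

For $\tau\le\sigma$, property (L) is Lemma 4.3 of Kochar and Torrado (2015). We include a short proof for all parameters and claim no novelty for it. Lemmas 2.1 and 3.2 and Theorem 2.2(I) give the following.

**Theorem 3.3.** *For every $GG(\sigma,\tau)$ baseline, all $n\ge2$ and all positive exponents, (1.1) holds.*

**Remark 3.1.** Whenever (1.1) holds, taking $\lambda=\lambda_{wg}$ gives, for $x>0$ and $y\ge0$,
$$r_{X_{n:n}}(x)\le\frac{A\lambda_{wg}f(\lambda_{wg}x)F^{A-1}(\lambda_{wg}x)}{1-F^A(\lambda_{wg}x)},$$
$$\Pr(X_{n:n}>x+y\mid X_{n:n}>x)\ge\frac{1-F^A(\lambda_{wg}(x+y))}{1-F^A(\lambda_{wg}x)}.$$

## 4. Comparisons in multiple-outlier and fully heterogeneous models

Boland, El-Neweihi and Proschan (1994) showed that majorization of exponential rates yields the hazard rate order for two components, but not in general for three. Example 4.1 of Masoumifard (2019) shows a similar failure of the $p$-larger order, using Weibull components with $\boldsymbol\lambda=(0.1,1,9)$ and $\boldsymbol\mu=(0.1,4,6)$. That pair violates (2.1), since $\lambda_{wg}(1)=\sqrt{0.1}>0.1=\mu_{wg}(1)$.

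For systems with two groups of scale parameters, the hazard rate order was obtained by Zhao and Balakrishnan (2012) in the exponential case and by Masoumifard (2019) under (a)–(c). Haidari, Payandeh Najafabadi and Balakrishnan (2020) treated two groups of exponentiated generalized gamma components. Wang (2018) gave sufficient conditions for the stronger likelihood ratio order in scale models.

Theorem 2.1 and Lemmas 2.1, 3.1 and 3.2 give a result with no restriction on the number of groups.

**Theorem 4.1.** *For given positive exponents and scale parameters, $X_{n:n}\ge_{hr}Y_{m:m}$ holds for all generalized gamma baselines if and only if (2.1) holds. In that case it also holds for every $PGW(p,q)$ baseline with $q\le\sqrt6$.*

The necessity here refers to the whole family of baselines. We do not assert that (2.1) is necessary for a single fixed baseline.

**Example 4.1.** Take any generalized gamma baseline, unit exponents, $\boldsymbol\lambda=(1,4,16)$ and $\boldsymbol\mu=(2,5,\mu_3)$ with $5\le\mu_3\le16$. For $2\le z<16$ we have $\lambda_{wg}(z)\le2\le\mu_{wg}(z)$. By Theorem 2.2(II),
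$$\mu_3\ge6.4\iff X_{3:3}\ge_{hr}Y_{3:3}\iff X_{3:3}\ge_{st}Y_{3:3}.$$
For the exponential baseline, the reversed hazard rates of the two systems are $3/x-21/2+o(1)$ and $3/x-(7+\mu_3)/2+o(1)$ as $x\to0$. Likelihood ratio dominance would therefore require $\mu_3\ge14$. So for $6.4\le\mu_3<14$ the comparison cannot be obtained from a likelihood ratio criterion. $\square$

**Theorem 4.2.** *Let $m=n>k\ge1$ and let all exponents equal one. Let $\boldsymbol\lambda$ consist of $k$ copies of $\lambda$ and $n-k$ copies of $\lambda^*$, and let $\boldsymbol\mu$ consist of $k$ copies of $\mu$ and $n-k$ copies of $\mu^*$, where $\lambda\le\mu\le\mu^*\le\lambda^*$. Assume (S) and either (T) or (W). Then*
$$\boldsymbol\lambda\text{ is }p\text{-larger than }\boldsymbol\mu\iff X_{n:n}\ge_{hr}Y_{n:n}\iff X_{n:n}\ge_{st}Y_{n:n}.$$
*In particular, this holds for all $PGW(p,q)$ and all $GG(\sigma,\tau)$ baselines.*

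## Appendix

The function $u$ is twice continuously differentiable and decreases strictly from $\infty$ to $0$. Put $U_X(t)=\sum_i\alpha_iu(t+a_i)$ and $V_X=-U_X'$, and define $U_Y$ and $V_Y$ likewise. Then
$$\Pr(X_{n:n}>e^t)=1-e^{-U_X(t)},\qquad e^tr_{X_{n:n}}(e^t)=\frac{V_X(t)}{e^{U_X(t)}-1}.\tag{A.1}$$
Let $\rho=v/u$ and $\phi_s(t)=v(t)-\rho(s)u(t)$, so that $\phi_s(s)=0$. Since $D(s,s+d)=u(s)-u(s+d)-d\,v(s+d)$, differentiation gives
$$\frac{\partial}{\partial s}\frac{D(s,s+d)}{u(s)}=\frac{\phi_s(s+d)-d\,\phi_s'(s+d)}{u(s)}.$$
Hence (T) is equivalent to
$$E(s,t):=\phi_s(t)-(t-s)\phi_s'(t)=\int_s^t\{\phi_s'(y)-\phi_s'(t)\}\,dy\ge0\quad\text{for all }s<t.\tag{A.2}$$
We repeatedly use the fact that a pointwise limit of increasing functions is increasing.

**Lemma A.1.** *Assume (T). Then $u$ is convex and $v(\infty)=0$. Fix $s$, write $\phi=\phi_s$, and let $L_z(y)=\phi(z)+\phi'(z)(y-z)$. Then:*

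1. *$\phi\le0$ on $(-\infty,s]$ and $\phi\ge0$ on $[s,\infty)$;*
2. *$\phi$ is concave on $(-\infty,s]$;*
3. *$L_z(s)\ge0$ and $\phi'(z)\le\phi'(s)$ for $z>s$;*
4. *$\phi\le L_s$ on $\mathbb R$.*

**Proof.** The function $\chi=u''/u$ is increasing, because $\chi(t)$ is the limit of $2D(t,t+d)/(d^2u(t))$ as $d\downarrow0$. If $\chi(t_0)<0$, then $u''\le\chi(t_0)u(t_0)<0$ on $(-\infty,t_0]$, which contradicts $u>0$. So $\chi\ge0$ and $u$ is convex. Thus $v$ is decreasing and integrable at $+\infty$, and $v(\infty)=0$.

Next,
$$v(t)^2=2\int_t^\infty\chi uv\ge2\chi(t)\int_t^\infty uv=\chi(t)u(t)^2.$$
Hence $\rho'=\rho^2-\chi\ge0$, which gives 1.

We have $\phi'=\rho(s)v-\chi u$. For $t_1<t_2\le s$, it follows that
$$\phi'(t_2)-\phi'(t_1)\le-\rho(s)\int_{t_1}^{t_2}\chi u+\chi(t_1)\int_{t_1}^{t_2}v\le\int_{t_1}^{t_2}\chi\phi\le0 .$$
This gives 2.

For $z>s$, (A.2) says that $L_z(s)\ge0$ and that $\phi(z)/(z-s)$ is decreasing in $z$. Therefore
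$$\phi'(z)\le\frac{\phi(z)}{z-s}\le\phi'(s).$$
This proves 3, and it proves 4 on $(s,\infty)$. On $(-\infty,s]$, statement 4 follows from 2. $\square$

The next lemma is the main step towards Theorem 2.1.

**Lemma A.2.** *Assume (T) and put $N_z(t)=\int_z^\infty u''(t+y)P(y)\,dy$. For every $z$, the ratio $N_z/U_X$ is decreasing.*

**Proof.** As $u''\ge0$ and $u(\infty)=v(\infty)=0$, we have $u(t+a)=\int(y-a)_+u''(t+y)\,dy$. Consequently,
$$U_X(t)=\int_{\mathbb R}u''(t+y)P(y)\,dy\tag{A.3}$$
and
$$N_z(t)=\sum_{a_i\le z}\alpha_i\{u(t+z)+(z-a_i)v(t+z)\}+\sum_{a_i>z}\alpha_iu(t+a_i).$$
If $z<a_{\min}$, the ratio equals one. So let $z\ge a_{\min}$. By translating $z$ and all the $a_i$, it suffices to examine the derivative at $t=0$.

The number $V_X(0)/U_X(0)$ is a weighted average of the $\rho(a_i)$, so it equals $\rho(s)$ for some $s$. With $\phi=\phi_s$, this says that $\sum_i\alpha_i\phi(a_i)=0$. The derivative of $N_z/U_X$ at $0$ is $-\Lambda/U_X(0)$, where $\Lambda=-N_z'(0)-\rho(s)N_z(0)$. Thus
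$$\Lambda=\sum_{a_i\le z}\alpha_iL_z(a_i)+\sum_{a_i>z}\alpha_i\phi(a_i)=\sum_{a_i\le z}\alpha_i\{L_z(a_i)-\phi(a_i)\}.\tag{A.4}$$
Put $M=\sum_{a_i\le z}\alpha_i$ and $\xi=M^{-1}\sum_{a_i\le z}\alpha_ia_i$, so that $\xi\le z$. We use Lemma A.1 to show that $\Lambda\ge0$.

*Case $z\le s$.* By concavity, every term in the last sum of (A.4) is nonnegative.

*Case $z>s$ and $\xi\ge s$.* The affine function $L_z$ is nonnegative at $s$ and at $z$, hence at $\xi$. Also $\phi(a_i)\ge0$ when $a_i>z$. The first expression in (A.4) gives $\Lambda\ge ML_z(\xi)\ge0$.

*Case $z>s$ and $\xi<s$.* Using $\phi\le L_s$ in the second expression, we obtain
$$\Lambda\ge M\{L_z(\xi)-L_s(\xi)\}=M\{L_z(s)+(\phi'(s)-\phi'(z))(s-\xi)\}\ge0.\qquad\square$$

**Lemma A.3.** *Assume (S), $m=n$ and $\beta_i=\alpha_i$. If $X_{n:n}\ge_{st}Y_{n:n}$, then $\mu_{wg}\ge\lambda_{wg}$.*

**Proof.** The convergence in (S) is uniform for $y$ in compact sets, by the uniform convergence theorem for measurable slowly varying functions (Bingham, Goldie and Teugels, 1987, Theorem 1.2.1). Therefore, as $t\to-\infty$,
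$$0\le\frac{U_X(t)-U_Y(t)}{v(t)}=\sum_i\alpha_i\int_{a_i}^{b_i}\frac{v(t+y)}{v(t)}\,dy\longrightarrow\sum_i\alpha_i(b_i-a_i).\qquad\square$$

The next lemma compares the partial derivative of the hazard rate at a smallest coordinate with the others. This strategy comes from Balakrishnan and Zhao (2013) and Masoumifard (2019). The estimate (A.5) allows us to use it without (L).

**Lemma A.4.** *Assume (W), $n\ge2$ and $\alpha_i\ge1$ for all $i$. Let*
$$U=\sum_i\alpha_iu(t_i),\qquad V=\sum_i\alpha_iv(t_i),\qquad\Psi(t_1,\dots,t_n)=\frac{V}{e^U-1},$$
*and put $J_i=\alpha_i^{-1}\partial\Psi/\partial t_i$. If $t_k=\min_it_i$, then $J_k\ge0$ and $J_k\ge J_j$ for every $j$.*

**Proof.** Put $G(t)=F(e^t)$ and $g=G'$. Condition (W) says that $\eta=-g'/g$ and $\omega=2g/(1-G^2)$ are increasing. Since $g$ is log-concave, $1/v(t)=\int_0^\infty g(t-y)/g(t)\,dy$ is increasing. Moreover,
$$v'=-v(v+\eta),\qquad v=\omega\sinh u,\qquad\eta\le\omega e^{-u},$$
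where the last inequality restates $\omega'\ge0$.

Take $k=1$ and $j\ne1$, and let a subscript $i$ denote evaluation at $t_i$. With $c=V+V/(e^U-1)$, differentiation gives
$$(e^U-1)J_i=v_i(c-v_i-\eta_i).$$
We claim that
$$c\ge v_1+v_j+\eta_1.\tag{A.5}$$
Let $\bar u=(u_1+u_j)/2\le u_1$ and $R=U-2\bar u$. Because the exponents are at least one, $R$ is a nonnegative combination of the $u_i$, and $V-v_1-v_j$ is the same combination of the $v_i$. From $v_i\ge\omega_1\sinh u_i\ge\omega_1u_i$ and the convexity of $\sinh$ on $[0,\infty)$, we get
$$V-v_1-v_j\ge\omega_1R,\qquad v_1+v_j\ge2\omega_1\sinh\bar u .$$
Hence
$$c-v_1-v_j\ge\omega_1\,\frac{Re^U+2\sinh\bar u}{e^U-1}.$$
Since $R\ge1-e^{-R}$, we have $Re^U\ge e^U-e^{2\bar u}\ge e^{-\bar u}(e^U-e^{2\bar u})$. Also $2\sinh\bar u=e^{-\bar u}(e^{2\bar u}-1)$. Therefore
$$c-v_1-v_j\ge\omega_1e^{-\bar u}\ge\omega_1e^{-u_1}\ge\eta_1,$$
which is (A.5).

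Inequality (A.5) gives $J_1\ge0$. As $\eta_j\ge\eta_1$ and $v_j\le v_1$, it also gives
$$(e^U-1)(J_1-J_j)\ge(v_1-v_j)(c-v_1-v_j-\eta_1)\ge0.\qquad\square$$

**Proof of Lemma 2.1.** Under (L), the function $\kappa=-v'/v$ is increasing. It is nonnegative, since otherwise $v$ would be integrable at $-\infty$, contrary to $u(-\infty)=\infty$. Also $1/\rho(t)=\int_0^\infty v(t+y)/v(t)\,dy$ is decreasing, so $\phi_s(t)\ge0$ for $t>s$.

If $\phi_s'(t)\le0$, then (A.2) is immediate. Otherwise $\phi_s'=v\,(\rho(s)-\kappa)$ is a product of two positive decreasing functions on $[s,t]$. Then (A.2) follows from its integral form.

For the second assertion, let $\gamma(0)=1$ and let $\log\gamma$ be continuous and piecewise linear, with slopes $1,-\frac1{10},1,-1$ on $(-\infty,0]$, $[0,1]$, $[1,3]$, $[3,\infty)$ respectively. Define the baseline by $v(t)=\int_t^\infty\gamma$ and $u(t)=\int_t^\infty v$. Condition (S) holds because $0<v(-\infty)<\infty$.

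Here $\kappa=\gamma/v$, and $\kappa'/\kappa=\kappa-\frac1{10}$ on $(0,1)$. Since $\kappa(1)=1/(2e^2-1)<\frac1{10}$, condition (L) fails.

It remains to check (A.2), using $\phi_s'=\rho(s)v-\gamma$.

- If $t\le0$, then $\phi_s'$ is decreasing on $[s,t]$.
- If $0<t<3$ and $s\ge-2$, then $u(s)\le(3-s)v(s)+v(3)\le6v(s)$. So $\phi_s''=-\gamma\{\rho(s)+\gamma'/\gamma\}\le0$ on $(s,t)$, apart from the break points.
- If $0<t<3$ and $s<-2$, then $\gamma(t)\ge0.9$, $\gamma\le\gamma(t)+0.1$ on $[0,t]$, and $\int_{-\infty}^0\gamma=1$. Hence
$$E(s,t)\ge(t-s)\gamma(t)-\int_s^t\gamma\ge2\gamma(t)-1.3>0.$$
- If $t\ge3$, then $u(t)=v(t)=\gamma(t)$, so $E(s,t)=(1-\rho(s))(1+t-s)v(t)$. All slopes of $\log\gamma$ are at least $-1$, which gives $v\ge\gamma$ and then $u\ge v$. Thus $\rho(s)\le1$ and $E(s,t)\ge0$. $\square$

**Proof of Lemma 2.2.** Each of the two conditions implies $a_{\min}\le b_{\min}$, so assume this. The ratio $Q/P$ is continuous on $(a_{\min},\infty)$, vanishes on $(a_{\min},b_{\min}]$, and tends to $B/A$ at infinity. For $y>b_{\min}$, the right derivative of $\log(Q/P)$ is
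$$\frac1{y-\log\mu_{wg}(e^y)}-\frac1{y-\log\lambda_{wg}(e^y)},$$
and both denominators are positive. Thus $Q/P$ is increasing exactly when $\lambda_{wg}(z)\le\mu_{wg}(z)$ for $z>\mu_{\min}$. By right continuity, this is the same as requiring it for $z\ge\mu_{\min}$. When $Q/P$ is increasing, $Q\le P$ is equivalent to $B\le A$. $\square$

**Proof of Theorem 2.1.** *Part 1.* Let $\psi=Q/P$ on $(a_{\min},\infty)$. Set $\psi=0$ on $(-\infty,a_{\min})$ and make $\psi$ right continuous at $a_{\min}$. By Lemma 2.2, $\psi$ is increasing, $0\le\psi\le1$ and $Q=\psi P$. Applying (A.3) to both systems gives $U_Y\le U_X$, and Tonelli's theorem gives
$$\frac{U_Y(t)}{U_X(t)}=\int\frac{N_z(t)}{U_X(t)}\,d\psi(z).$$
By Lemma A.2 this ratio is decreasing, which means that $V_X/U_X\le V_Y/U_Y$. Since $y/(e^y-1)$ is decreasing,
$$\frac{V_X}{e^{U_X}-1}=\frac{V_X}{U_X}\cdot\frac{U_X}{e^{U_X}-1}\le\frac{V_Y}{U_Y}\cdot\frac{U_Y}{e^{U_Y}-1}=\frac{V_Y}{e^{U_Y}-1}.$$
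By (A.1), this is the hazard rate order.

*Part 2.* Fix $0<\varepsilon<d<d'$ and $\delta>0$. Take
$$\boldsymbol\alpha=\delta\Big(1-\frac\varepsilon{d'},\frac\varepsilon{d'}\Big),\quad\boldsymbol\lambda=(1,e^{d'}),\qquad\boldsymbol\beta=\delta\Big(1-\frac\varepsilon d,\frac\varepsilon d\Big),\quad\boldsymbol\mu=(1,e^d).$$
For $1\le z<e^{d'}$ we have $\lambda_{wg}(z)=1\le\mu_{wg}(z)$. For $z\ge e^{d'}$ both truncated means equal $e^\varepsilon$. So (2.1) holds. With $R_d(s)=\{u(s+d)-u(s)\}/d$, the hypothesis says that
$$\frac{1-\exp\{-\delta(u+\varepsilon R_{d'})\}}{1-\exp\{-\delta(u+\varepsilon R_d)\}}$$
is increasing.

Let $\delta\downarrow0$. Then subtract one, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This shows that $(R_{d'}-R_d)/u$ is increasing. Finally, divide by $d'-d$ and let $d'\downarrow d$. Since $\partial R_d(s)/\partial d=D(s,s+d)/d^2$, we obtain (T).

*Part 3.* For fixed $\tau$, the $GG(\sigma,\tau)$ distribution function tends to $\min(x,1)^\tau$ as $\sigma\to\infty$. The survival functions of the two systems at $x=e^{-y}$ therefore tend to $1-e^{-\tau P(y)}$ and $1-e^{-\tau Q(y)}$. The usual stochastic order gives $Q\le P$. For $y_1<y_2$, the hazard rate order gives
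$$(1-e^{-\tau P(y_1)})(1-e^{-\tau Q(y_2)})\ge(1-e^{-\tau P(y_2)})(1-e^{-\tau Q(y_1)}).$$
Dividing by $\tau^2$ and letting $\tau\downarrow0$ yields $P(y_1)Q(y_2)\ge P(y_2)Q(y_1)$. Now apply Lemma 2.2. $\square$

**Proof of Theorem 2.2.** By Lemma A.3, it suffices to derive the hazard rate order from $\mu_{wg}\ge\lambda_{wg}$.

*Case (I).* Let $y\ge b_{\min}$. By (2.2), $a_i\le y$ implies $b_i\le y$, so the right derivatives satisfy $P'(y)\le Q'(y)$. Thus $P-Q$ decreases on $[b_{\min},\infty)$ to the limit $A\log(\mu_{wg}/\lambda_{wg})\ge0$. Hence $Q\le P$ everywhere, and $P'/P\le Q'/Q$ on $(b_{\min},\infty)$. Lemma 2.2 and Theorem 2.1 apply.

*Case (II).* For $z\ge\lambda_{\max}$, the inequality in (2.1) reads $\lambda_{wg}\le\mu_{wg}$. The rest of (2.1) is assumed, so Theorem 2.1 applies.

*Case (III).* Let $\mathcal I=\{i:a_i<b_{\min}\}$. By (2.2), $b_i=b_{\min}$ for $i\in\mathcal I$, and $b_{\min}\le b_j\le a_j$ for $j\notin\mathcal I$. The inequality $\mu_{wg}\ge\lambda_{wg}$ becomes
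$$M:=\sum_{i\in\mathcal I}\alpha_i(b_{\min}-a_i)\ge\sum_{j\notin\mathcal I}\alpha_j(a_j-b_j).\tag{A.6}$$
If $\mathcal I$ is empty, the two systems have the same parameters.

Otherwise, for $a_{\min}\le z\le b_{\min}$, put $\theta(z)=M^{-1}\sum_{i\in\mathcal I}\alpha_i(z-a_i)_+$ and
$$y_i(z)=\max(a_i,z)\quad(i\in\mathcal I),\qquad y_j(z)=a_j-\theta(z)(a_j-b_j)\quad(j\notin\mathcal I).$$
This piecewise linear path joins $(a_i)$ to $(b_i)$, and its smallest coordinate is $z$.

Fix $t$. By Lemma A.4, the $J_i$ evaluated at $(t+y_1(z),\dots,t+y_n(z))$ have a common value $J_*\ge0$ at the smallest coordinates, and $J_j\le J_*$ for all $j$. Apart from finitely many $z$, (A.6) gives
$$\frac d{dz}\Psi(t+y_1(z),\dots,t+y_n(z))=\theta'(z)\Big\{MJ_*-\sum_{j\notin\mathcal I}\alpha_j(a_j-b_j)J_j\Big\}\ge0 .$$
By (A.1), $r_{X_{n:n}}(e^t)\le r_{Y_{n:n}}(e^t)$. $\square$

**Proof of Theorem 3.1.** First take $\lambda=\lambda_{wg}$, and rescale time so that $\lambda_{wg}=1$. Then $\sum_i\alpha_ia_i=0$, so
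$$U_X=Au+\Delta,\qquad\Delta(s)=\sum_i\alpha_iD(s+a_i,s).$$
With $\Omega=e^{Au}-1$, formula (A.1) gives
$$\frac{\Pr(X_{n:n}>e^s)}{\Pr(Y_{n:n}>e^s)}=1+\frac{1-e^{-\Delta(s)}}{\Omega(s)}.\tag{A.7}$$

*$3\Rightarrow1$.* The ratio $\Delta/\Omega$ is increasing, so $\Delta'\ge\Delta\Omega'/\Omega$. The derivative of (A.7) is therefore at least
$$-\frac{\Omega'}{\Omega^2}\{1-(1+\Delta)e^{-\Delta}\}\ge0 .$$
This settles the case $\lambda=\lambda_{wg}$. As $d\to\infty$, we have $D(s+d,s)/d\to v(s)$, so $v/\Omega$ is increasing. By (A.1), the hazard rate of $Y_{n:n}$ is then increasing in $\lambda$. This covers $\lambda>\lambda_{wg}$.

*$1\Rightarrow2$.* This is immediate.

*$2\Rightarrow3$.* Take $\boldsymbol\alpha=(\varepsilon,A-\varepsilon)$ and $(a_1,a_2)=(d,-\varepsilon d/(A-\varepsilon))$. For fixed $s$, we have $\Delta(s)=\varepsilon D(s+d,s)+O(\varepsilon^2)$. Subtract one from the increasing function (A.7), divide by $\varepsilon$ and let $\varepsilon\downarrow0$.

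The last assertion of the theorem follows from Lemma A.3. $\square$

**Proof of Lemma 3.1.** Changing $p$ only rescales $t$, so take $p=1$. Put
$$\theta=1/q,\qquad\ell=\log(1+e^t),\qquad H=e^{\theta\ell}-1.$$
The function $\ell$ is increasing and convex in $t$. In the notation of Lemma A.4, $G=1-e^{-H}$ and
$$\log g=1+\log\theta+t+\{(\theta-1)\ell-e^{\theta\ell}\},\qquad\omega=2\theta\,\ell'\,\frac{1+H}{2-e^{-H}}.$$
The expression in braces is concave and decreasing in $\ell\ge0$, so $g$ is log-concave. The last fraction is increasing in $H\ge0$ because $(2+H)e^{-H}\le2$, so $\omega$ is increasing. This proves (W). Condition (S) follows from $v(-\infty)=1$.

For (L), use the product formula for $\sinh$ to write
$$K(y):=\log\frac y{e^y-1}=-\frac y2-\sum_{k\ge1}\log\Big(1+\frac{y^2}{4\pi^2k^2}\Big).$$
We have $K''(y)=\{4\sinh^2(y/2)\}^{-1}-y^{-2}\le0$, so $K'\le K'(0)=-\frac12$ on $[0,\infty)$. The series gives $K''\ge-\sum_k(2\pi^2k^2)^{-1}=-\frac1{12}$.

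From $v=\theta(1-e^{-\ell})e^{\theta\ell}/(e^H-1)$ we obtain
$$\log v=(\theta-1)\ell-K(\ell)+K(\theta\ell)+K(e^{\theta\ell}-1).$$
As a function of $\ell$, this has derivative $-\frac12$ at $0$ and second derivative at most $\frac1{12}-\frac{\theta^2}2$. For $q\le\sqrt6$ it is therefore concave and decreasing in $\ell$, and hence concave in $t$. $\square$

**Proof of Theorem 3.2.** Parts 1 and 2 follow from Lemmas 2.1 and 3.1 and Theorem 2.2.

For part 3, suppose $\alpha_1<1$. Take $\lambda_1=1$ and $\lambda_i=e^q$ for $i\ge2$. Then $\lambda_{wg}=e^{q\zeta}$ with $\zeta=1-\alpha_1/A\in(0,1)$. As $q\to\infty$,
$$F(e^{qs})\to G_0(s):=1-\exp(1-e^{\max(s,0)}).$$
The ratio of the two survival functions at $e^{qs}$ thus tends to
$$\frac{1-G_0(s)^{\alpha_1}G_0(s+1)^{A-\alpha_1}}{1-G_0(s+\zeta)^A}.$$
Since $G_0(s)\sim s$ as $s\downarrow0$, this function has right derivative $-\infty$ at $0$. Its value at some $s_0>0$ is therefore strictly smaller than its value at $0$. The same strict inequality holds before the limit for all large $q$, so the hazard rate order fails. $\square$

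**Proof of Lemma 3.2.** We use the representation, also used by Masoumifard (2019),
$$\frac1{v(t)}=\int_0^1y^{\tau-1}\exp\{(1-y^\sigma)e^{\sigma t}\}\,dy .$$
For each $y$, the integrand is log-convex in $t$. By Hölder's inequality, so is the integral, which proves (L). Moreover $v(-\infty)=\tau$, which proves (S). $\square$

**Proof of Theorem 4.2.** List both vectors in increasing order. Then (2.2) holds. The partial sums of $b_i-a_i$ increase from zero up to index $k$ and decrease afterwards. They are therefore all nonnegative if and only if the last one is. So $\boldsymbol\lambda$ is $p$-larger than $\boldsymbol\mu$ exactly when $\mu_{wg}\ge\lambda_{wg}$. Now apply case (I) or (III) of Theorem 2.2. The final assertion follows from Lemmas 2.1, 3.1 and 3.2. $\square$

## References

Ahmad, I. A., Kayid, M. and Pellerey, F. (2005). Further results involving the MIT order and the IMIT class. *Probab. Engrg. Inform. Sci.* 19, 377–395.

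Balakrishnan, N., Haidari, A. and Masoumifard, K. (2015). Stochastic comparisons of series and parallel systems with generalized exponential components. *IEEE Trans. Reliab.* 64, 333–348.

Balakrishnan, N. and Zhao, P. (2013). Hazard rate comparison of parallel systems with heterogeneous gamma components. *J. Multivariate Anal.* 113, 153–160.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Boland, P. J., El-Neweihi, E. and Proschan, F. (1994). Applications of the hazard rate ordering in reliability and order statistics. *J. Appl. Probab.* 31, 180–192.

Dykstra, R., Kochar, S. and Rojo, J. (1997). Stochastic comparisons of parallel systems of heterogeneous exponential components. *J. Statist. Plann. Inference* 65, 203–211.

Haidari, A., Payandeh Najafabadi, A. T. and Balakrishnan, N. (2020). Application of weighted and unordered majorization orders in comparisons of parallel systems with exponentiated generalized gamma components. *Braz. J. Probab. Stat.* 34, 150–166.

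Kayid, M. and Ahmad, I. A. (2004). On the mean inactivity time ordering with reliability applications. *Probab. Engrg. Inform. Sci.* 18, 395–409.

Khaledi, B.-E. and Kochar, S. (2000). Some new results on stochastic comparisons of parallel systems. *J. Appl. Probab.* 37, 1123–1128.

Kochar, S. C. and Torrado, N. (2015). On stochastic comparisons of largest order statistics in the scale model. *Comm. Statist. Theory Methods* 44; arXiv:1506.03258.

Masoumifard, K. (2019). Equivalence of the hazard rate and usual stochastic orders for parallel systems. arXiv:1912.00798.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer, New York.

Wang, J. (2018). Likelihood ratio ordering of parallel systems with heterogeneous scaled components. *Probab. Engrg. Inform. Sci.* 32, 460–468.

Yu, Y. (2021). On stochastic comparisons of order statistics from heterogeneous exponential samples. *Probab. Engrg. Inform. Sci.* 35, 532–537.

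Zhao, P. and Balakrishnan, N. (2012). Stochastic comparisons of largest order statistics from multiple-outlier exponential models. *Probab. Engrg. Inform. Sci.* 26, 159–182.
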